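\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mcal}{\mathcal}

\begin{document}

\title{Composite Likelihood Model Selection and\\ the Minimal Penalty for Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Model selection for lattice Markov random fields is known to be consistent under phase transition when it is based on the pseudo-likelihood. The same question for the likelihood, and hence for the Bayesian information criterion (BIC), has remained open. We answer it by following the $k$th-order composite likelihoods, which join the two. For a sample of $N$ sites, the BIC penalty is consistent whenever $N/2\le k\le N-N^{1-o(1)}$. At $k=N$, which is BIC itself, it is inconsistent, even for a stationary ergodic field. Over all lattice dimensions, the minimal penalty for the likelihood of a model with $m$ parameters is $\frac18m(m-1)\ln N$.
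\end{abstract}

\section{Introduction}

Choosing a Markov random field from a single sample is difficult because the sample may have long-range dependence, so that the usual chi-square theory of likelihood ratios is unavailable. The Bayesian information criterion (BIC)~\cite{Schwarz} charges $\frac m2\ln N$ for $m$ parameters and $N$ observations. It is consistent for independent data from exponential families~\cite{Haughton} and for Markov chains~\cite{CS}. For the latter, even a penalty of order $\ln\ln N$ suffices under a slowly growing bound on the order~\cite{vH}. A criterion of BIC type for random fields was derived in~\cite{SJ}, and the maximum likelihood estimate is consistent regardless of phase transition~\cite{Comets}. However, the consistency theorems for model selection that allow phase transition~\cite{JS,CT} replace the likelihood by the pseudo-likelihood (PL)~\cite{Besag}. They require no mixing assumption. To our knowledge, it has not been decided whether BIC itself is consistent in this generality.

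\textit{Composite likelihoods} (CLs)~\cite{Lindsay} lie between these two objectives. Yasuda, Kataoka, Waizumi and Tanaka~\cite{Yasuda} averaged the conditional log-likelihood over \emph{all} blocks of $k$ variables, and showed that the average moves monotonically from the PL to the log-likelihood as $k$ grows. Their choice of blocks has two uses in model selection. Enlarging a block can only add curvature, which rules out underfitting. Moreover, the complement of a uniformly chosen block is a random sample of the sites. It locates the sufficient statistic however strong the dependence is, and this limits overfitting. The second effect disappears at the end of the sequence, where no site is left outside the block.

The first half of this paper turns these observations into bounds. They show that the BIC penalty is consistent for $N/2\le k\le N-N^{1-o(1)}$. For the likelihood, they show that a strictly increasing penalty $\pi(m)\ln N$ is consistent if $\pi(m)-\pi(m-1)>(m-1)/4$ for all $m\ge2$. The second half proves that this condition is sharp: if the reverse strict inequality holds for one $m$, the selection fails for some stationary ergodic field with positive, finite-range conditional probabilities. In particular, BIC is inconsistent, and so is every constant multiple of its penalty.

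\section{Composite Likelihood Model Selection}

Let $x=\{x_i\mid i\in\Z^d\}$ take values in a finite alphabet $A$. Fix a finite set $B\subset\Z^d$ containing $0$, and functions $f_0:A^B\to\R$ and $f=(f_1,\dots,f_K):A^B\to\R^K$. For a finite \textit{block} $c\subset\Z^d$, with $\bar c:=\Z^d\setminus c$, the model is
\begin{align}
P(x_c\mid x_{\bar c},\theta)\propto\exp\sum_{i\in c-B}(f_0+\theta\cdot f)(x_{i+B}),\qquad\theta\in\R^K.
\label{eq:model}
\end{align}
We assume that different values of $\theta$ give different systems of conditional probabilities. The data come from a \textit{Gibbs measure} with parameter $\theta^*$, that is, from any distribution having the conditional probabilities (\ref{eq:model}) at $\theta^*$. Let $\Omega:=[-n,n]^d\cap\Z^d$ and $N:=|\Omega|$. We observe $x$ on $\Omega$ and on its boundary, namely on $\Omega+B-B$.

Following~\cite{Yasuda}, let $\mcal F_k$ be the family of all $k$-element subsets of $\Omega$, and define the $k$th-order CL by
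\begin{align*}
\mcal L_k(\theta):=|\mcal F_k|^{-1}\sum_{c\in\mcal F_k}\ln P(x_c\mid x_{\bar c},\theta).
\end{align*}
Thus $\mcal L_1$ is the normalized PL, and $\mcal L_N$ is the log-likelihood given the observed boundary. The candidate models are $\Theta_m:=\R^m\times\{0\}^{K-m}$ for $0\le m\le K$, and $m^*$ is the least $m$ with $\theta^*\in\Theta_m$. For a strictly increasing function $\pi$, we select
\begin{align}
\hat m\in\arg\max_{0\le m\le K}\Big\{\sup_{\theta\in\Theta_m}\mcal L_k(\theta)-\pi(m)\ln N\Big\}.
\label{eq:select}
\end{align}
The selection is \textit{consistent} if $\Pr(\hat m=m^*)\to1$ as $n\to\infty$. BIC is the case $k=N$, $\pi(m)=m/2$.

The sufficient statistic is $T:=\sum_{i\in\Omega-B}f(x_{i+B})$. For $c\subseteq\Omega$, equation (\ref{eq:model}) gives
\begin{align}
\ln\frac{P(x_c\mid x_{\bar c},\theta^*+h)}{P(x_c\mid x_{\bar c},\theta^*)}=h\cdot T-\psi_c(h),\qquad
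\psi_c(h):=\ln\E\big[e^{h\cdot T}\mid x_{\bar c}\big].
\label{eq:ratio}
\end{align}
Throughout, $n$ is sufficiently large. The letter $C$ denotes constants which may depend on the model and on $\theta^*$, but not on $n$, $k$ or the Gibbs measure.

\begin{theorem}\label{prop:curv}
There is $\kappa>0$ such that, for $N/2\le k\le N$, all but a fraction $C/N$ of the blocks $c\in\mcal F_k$ satisfy $\nabla^2\psi_c(h)\succeq\kappa N\,I$ for all $|h|\le1$ and all $x_{\bar c}$.
\end{theorem}
\begin{proof}
For a unit vector $v$, the number $v^\top\nabla^2\psi_c(h)v$ is the variance of $v\cdot T$ under $P(\cdot\mid x_{\bar c},\theta^*+h)$. Put $V:=B-B$. Since $\theta^*$ and $\theta^*+v$ give different conditional probabilities, some change of the single variable $x_0$ changes $v\cdot T$. The amount of this change depends only on $x_V$. Hence, for any translate $V'\subseteq\Omega$ of $V$ and any values outside $V'$, the quantity $v\cdot T$ is a nonconstant function of $x_{V'}$. By compactness, its conditional variance is at least some $\kappa_0>0$, uniformly in $v$, in $|h|\le1$ and in the outside values.

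Fix $J\ge N/C$ translates of $V$ in $\Omega$ such that no set $i+B$ meets two of them. Suppose that $c$ contains $J_c$ of them, and shrink $c$ to their union. This cannot increase the expected conditional variance. After the shrinking, the translates are conditionally independent and $v\cdot T$ is additive over them. The variance for $c$ is therefore at least $\kappa_0J_c$.

For a uniform $c\in\mcal F_k$, each translate is contained in $c$ with probability at least $3^{-|V|}$, and these events have nonpositive pairwise covariances. By Chebyshev's inequality, $J_c\ge3^{-|V|}J/2$ except with probability $C/N$.
\end{proof}

We call these blocks \textit{regular}. In particular, $\Omega$ is regular. The next proposition bounds the maximum of (\ref{eq:ratio}) for one block. Its covering step is a local version of the approximation of convex bodies by polytopes due to Dudley~\cite{Dudley} and to Bronshteyn and Ivanov~\cite{BI}.

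\begin{theorem}\label{prop:tail}
Let $Y$ be a random vector in $\R^m$ with finitely many values. Put $\psi(h):=\ln\E e^{h\cdot Y}$ and $G(y):=\sup_h\{h\cdot y-\psi(h)\}$. Suppose that $\nabla^2\psi(h)\succeq s^2I$ for $|h|\le1$. Then, for $y_0\in\R^m$, $\rho>0$ and $1\le t\le s^2/16$,
\begin{align*}
\Pr\big(G(Y)>t+1,\ |Y-y_0|\le\rho\big)\le C_m\big(1+\rho\sqrt t/s\big)^{(m-1)/2}e^{-t},
\end{align*}
where $C_m$ depends only on $m$. If $m=1$, then also $\Pr(G(Y)>t)\le2e^{-t}$ for every $t>0$.
\end{theorem}
\begin{proof}
The set $\mcal C:=\{G\le t\}$ is closed and convex, and it contains $\E Y$. Let $H$ be an open half-space disjoint from $\mcal C$, with $p:=\Pr(Y\in H)>0$. The point $y:=\E[Y\mid Y\in H]$ lies in $H$, and Jensen's inequality gives $\psi(h)\ge\ln p+h\cdot y$. Thus $t<G(y)\le-\ln p$, so that
\begin{align}
\Pr(Y\in H)\le e^{-t}.
\label{eq:half}
\end{align}
This proves the statement for $m=1$.

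Take $y\in\mcal C$ and put $\phi(h):=h\cdot y-\psi(h)$. For $|h|\le1$, strong concavity and $\phi(0)=0$ give $\phi(h/2)\ge\phi(h)/2+s^2|h|^2/8$. Hence
\begin{align}
\phi(h)\le2\sup\phi-s^2|h|^2/4 .
\label{eq:concave}
\end{align}
Let $\eta:=s/(4\sqrt t)\ge1$ and $|z|\le\eta$. By (\ref{eq:concave}), the concave function $\phi(h)+h\cdot z$ is at most $1-2t<0$ on the sphere $|h|=1/\eta$. It vanishes at $0$, so it is negative outside this sphere. Inside the sphere it is at most $t+1$. Therefore $G\le t+1$ at all points within distance $\eta$ of $\mcal C$.

It remains to cover $\mcal Y:=\{y\mid|y-y_0|\le\rho,\ \mathrm{dist}(y,\mcal C)>\eta\}$ by half-spaces. Choose $y_1,y_2,\ldots\in\mcal Y$ successively, each outside the half-spaces already chosen. Let $p_j$ be the projection of $y_j$ onto $\mcal C$, let $v_j:=(y_j-p_j)/|y_j-p_j|$, and choose $H_j:=\{y\mid v_j\cdot(y-p_j)>0\}$. This half-space is disjoint from $\mcal C$.

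Put $R:=\rho+\eta$, and let $p_0$ be the projection of $y_0$. Since $|p_j-p_0|\le\rho$, there is $a_j\ge R$ such that $q_j:=p_j+a_jv_j$ lies on the sphere of radius $2R$ about $p_0$. For $1\le i<j$,
\begin{align*}
|q_i-q_j|^2=|p_i-p_j|^2+|a_iv_i-a_jv_j|^2+2a_iv_i\cdot(p_i-p_j)+2a_jv_j\cdot(p_j-p_i),
\end{align*}
and all four terms are nonnegative. If $v_i\cdot v_j\le1/2$, the second term is at least $a_ia_j\ge R\eta$. Otherwise, $y_j\notin H_i$ gives $v_i\cdot(p_i-p_j)\ge|y_j-p_j|\,v_i\cdot v_j\ge\eta/2$, and the third term is at least $R\eta$. The points $q_j$ are thus $\sqrt{R\eta}$-separated on a sphere of radius $2R$. The procedure therefore stops, with $\mcal Y$ covered, after at most $C_m(R/\eta)^{(m-1)/2}$ steps. Summing (\ref{eq:half}) completes the proof.
\end{proof}

\subsection{Average over All Blocks}

For $m\ge m^*$, the amount by which model $m$ overfits is
\begin{align*}
\mcal G_{k,m}:=\sup_{\theta\in\Theta_m}\mcal L_k(\theta)-\mcal L_k(\theta^*)\ge0 .
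\end{align*}
By proposition \ref{prop:tail}, it is governed by how well $T$ can be located from the outside of a block. For the family $\mcal F_k$, this is done by the Horvitz--Thompson estimator of survey sampling~\cite{HT}. The related principle that revealing random sites weakens correlations appears in~\cite{Montanari}.

\begin{theorem}\label{prop:gain}
Let $m\ge\max(m^*,1)$.
\begin{enumerate}
\item[(i)] If $N/2\le k\le N-4|B|$, then $\E\,\mcal G_{k,m}\le C\ln\frac{N}{N-k}$.
\item[(ii)] For every $\delta>0$, we have $\mcal G_{N,m}\le\big(\frac{m-1}4+\delta\big)\ln N$ with probability tending to one.
\end{enumerate}
\end{theorem}
\begin{proof}
Keep only the first $m$ coordinates of $f$, $T$ and $h$. Let $G_c$ be the supremum of (\ref{eq:ratio}) over $h$. Then $\mcal G_{k,m}$ is at most the average of $G_c$ over $\mcal F_k$, and $0\le G_c\le-\ln P(x_c\mid x_{\bar c},\theta^*)\le CN$. For a regular block, proposition \ref{prop:tail} applies conditionally on $x_{\bar c}$, with $s^2=\kappa N$.

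For (ii), take $c=\Omega$, $y_0=0$, $\rho=CN$ and $t+1=(\frac{m-1}4+\delta)\ln N$. The exceptional probability is at most $C(\ln N)^{(m-1)/4}N^{-\delta}$.

For (i), draw $c$ uniformly from $\mcal F_k$, independently of $x$, and put $\alpha:=(N-k)/N$. Let $I_i$ be the indicator that $i+B$ does not meet $c$. The vector
\begin{align*}
\hat T:=\sum_{i\in\Omega-B}f(x_{i+B})\,I_i/\E I_i
\end{align*}
is a function of $c$ and $x_{\bar c}$, and for fixed $x$ its mean is $T$. A given set of $w$ sites of $\Omega$ avoids $c$ with probability $\prod_{j=0}^{w-1}\frac{N-k-j}{N-j}$. It follows that the covariance of $I_i/\E I_i$ and $I_j/\E I_j$ has absolute value at most $(2/\alpha)^{|B|}$ for the $O(N)$ pairs in which $i+B$ meets $j+B$. For the other pairs it is at most $C/(N-k)$. Hence $\E|T-\hat T|^2\le CN\alpha^{-|B|}$.

Apply proposition \ref{prop:tail} with $y_0=\hat T$ and $\rho^2=N\alpha^{-|B|}e^{t/m}$, and bound $\Pr(|T-\hat T|>\rho)$ by Markov's inequality. For $1\le t\le\kappa N/16$, this gives
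\begin{align*}
\Pr(G_c>t+1,\ c\text{ regular})\le Ce^{-t/m}+C\alpha^{-m|B|/4}e^{-t/2}.
\end{align*}
The integral over $t$ of the minimum of this bound and $1$ is at most $C\ln(1/\alpha)$. Irregular blocks and values $G_c>\kappa N/16+1$ have total probability at most $C/N$. Since $G_c\le CN$, they add at most $C$ to $\E G_c$.
\end{proof}

\begin{theorem}\label{prop:consistent}
For every model (\ref{eq:model}) and every Gibbs measure, the selection (\ref{eq:select}) is consistent in each of the following cases.
\begin{enumerate}
\item[(i)] $k\ge N/2$ and $N-k\ge N^{1-o(1)}$.
\item[(ii)] $k=N$ and $\pi(m)-\pi(m-1)>(m-1)/4$ for $2\le m\le K$.
\end{enumerate}
\end{theorem}
\begin{proof}
A model $m>m^*$ can be selected only if $\mcal G_{k,m}\ge(\pi(m)-\pi(m-1))\ln N$. By proposition \ref{prop:gain}, the probability of this tends to zero in both cases.

Now let $m<m^*$, and put $\phi(h):=\mcal L_k(\theta^*+h)-\mcal L_k(\theta^*)$ for $h\in\R^K$. This function is concave. At least half of the blocks are regular, so (\ref{eq:concave}) holds for it with $s^2=\kappa N/2$. Also $\sup\phi=\mcal G_{k,K}\le C\ln N$ with probability tending to one. On this event, $\phi\le-N/C$ on the sphere of radius $\min(1,|\theta^*_{m^*}|)$, and by concavity also outside it. Thus $\sup_{\Theta_m}\mcal L_k\le\mcal L_k(\theta^*)-N/C$, and $m$ is not selected.
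\end{proof}

Propositions \ref{prop:gain} and \ref{prop:consistent} show that leaving, say, one percent of the sites outside the blocks keeps the expected overfitting bounded at every temperature. The proofs also apply to one uniformly drawn block, so the average over $\mcal F_k$ need not be computed.

\section{Application to the Bayesian Information Criterion}

By proposition \ref{prop:consistent}, BIC is consistent when $K\le2$. In this section we show that the constant $(m-1)/4$ cannot be lowered, so that BIC can fail when $K=4$.

The proof of proposition \ref{prop:tail} suggests what is needed. The statistic $T$ should lie close to a large curved hypersurface, at a position which the boundary does not reveal. We build a field that draws a random integer $U$ deep inside $\Omega$, and that makes one statistic roughly linear and another roughly quadratic in $U$. All conditional probabilities must be positive, so this computation has to tolerate noise.

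Fix $\delta\in(0,1/2)$ and a multiple $D\ge20$ of four, and put $d:=D+4$. The last coordinate of $\Z^D$ is called \textit{time}. The \textit{parents} of a site are the $3^{D-1}$ sites of the preceding time whose other coordinates differ from its own by at most one.

\subsection{Noisy Circuits}

A \textit{circuit} is a finite acyclic network of gates and wires. A gate is either a Boolean function of one or two incoming wires, or a \textit{coin}, which has no incoming wire and outputs a fair bit. Each gate sends its output along at most two wires. A circuit is \textit{drawn} if its gates are placed on $\Z^D$, at most three per site, and every wire goes from a parent of a site to that site. Each gate independently \textit{fails} with probability $\varepsilon$, and then outputs a new fair bit.

We protect a circuit by recursive majority voting, as in~\cite{vN,Cirelson,AB}. We give the proof because we need a strong form of protection, in which the output of a protected gate retains nothing of its input except the logical value.

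A \textit{restorer} has five inputs and five outputs. Each input enters the root of a tree of copy gates with five outgoing wires. Each output is the majority of five such wires, one from each tree, and is computed by its own subcircuit. To \textit{refine} a circuit, replace each wire by five wires and each gate by a \textit{gadget}. The gadget of a Boolean gate $g$ consists of a restorer for each input, five parallel copies of $g$, and a final restorer. The gadget of a coin consists of one coin, a copy tree with five outgoing wires, and a final restorer. Wires may be lengthened by copy gates. These are counted as part of an adjacent tree or majority subcircuit, and those between two gadgets belong to the receiving gadget.

The refinement of a drawn circuit can be drawn as follows. Replace each site by a box of constant size, long in time. Give each gate of the unlengthened gadgets of that site its own column of the box, parallel to the time axis. Use disjoint sets of columns for boxes of even and odd time. Divide the duration of a box into $3^{D-1}$ phases, indexed by the spatial position of a box modulo $3$. In its own phase, a box executes its gates one at a time in topological order. It moves each incoming wire straight to the column of the gate and then applies the gate. At all other times, wires wait in their columns. A column holds either its gate or at most two waiting wires, and at most one moving wire crosses it at a time. Hence there are at most three gates per site. There is therefore a constant $S=S(D)\ge4$ such that every gadget has at most $S$ gates and the drawing grows by a factor of at most $S$ in each direction.

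The gates arising from one gate after $\ell$ refinements form its \textit{$\ell$-gadget}. Its inputs and its output are words of $5^\ell$ bits. A single bit \textit{encodes} itself, and a longer word encodes a bit if at least four of its five parts do. A $0$-gadget is \textit{good} if it does not fail. An $(\ell+1)$-gadget is good if at most one of the $\ell$-gadgets composing it is bad. We write $\omega$ for the failure indicators and fair bits inside a gadget.

\begin{theorem}\label{prop:gadget}
Let $S^2\varepsilon\le1/4$ and $\ell\ge1$. An $\ell$-gadget is bad with probability at most $2^{-2^\ell}$. For every fixed $\omega$ that makes it good, the following hold.
\begin{enumerate}
\item[(a)] For all inputs, the output word encodes a bit, and this bit determines the word.
\item[(b)] For a Boolean gate $g$, this bit is a value of $g$ at arguments that agree with every input word that encodes a bit.
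\end{enumerate}
Moreover, except on a set of $\omega$ of probability $2S\varepsilon$, the gadget is good and the first bit of its output is the encoded bit. For a coin, except with probability $2S\varepsilon$, the output encodes the fair bit of the single coin in the gadget.
\end{theorem}
\begin{proof}
The largest probability $p_\ell$ of being bad satisfies $p_0=\varepsilon$ and $p_{\ell+1}\le S^2p_\ell^2$. Hence $p_\ell\le\varepsilon(S^2\varepsilon)^{2^\ell-1}\le2^{-2^\ell}$ and $\sum_\ell p_\ell\le2\varepsilon$.

Statements (a) and (b) are clear at level $0$. Assume them at level $\ell$, and consider a restorer made of $\ell$-gadgets. If all of them are good, its five outputs encode a common bit, which determines them. This bit is $v$ if at least three inputs encode $v$.

If exactly one of them is bad and at least four inputs encode $v$, then at least four outputs encode $v$. Indeed, a bad gadget in a majority subcircuit affects only one output. A bad gadget in a tree leaves three other trees that deliver $v$. The arbitrary word that a majority subcircuit then receives enters a single gadget, which by (b) treats it as some bit.

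Now consider a good $(\ell+1)$-gadget. Suppose first that its final restorer contains no bad $\ell$-gadget. Then (a) holds. For a Boolean gate, the two facts above show that at least four copies of $g$ encode values allowed in (b), so their majority is allowed. Suppose instead that the bad $\ell$-gadget lies in the final restorer. Then the five words entering this restorer encode a common bit $v$, which determines them and is allowed in (b). The output is therefore a function of $v$, and it encodes $v$.

Finally, if all $j$-gadgets of a $(j+1)$-gadget are good, the first part of its output encodes the same bit as the whole. For a coin, so does the output of its coin $j$-gadget. Following either chain down through the levels, the total exceptional probability is at most $S\sum_jp_j\le2S\varepsilon$.
\end{proof}

We fix $\varepsilon>0$ so small that $S^2\varepsilon\le1/4$ and the binary entropy of $4S\varepsilon$, in bits, is less than $\delta$. The \textit{scales} are the numbers $n=2^{\nu!}$ with $\nu\ge\nu_0$, where $\nu_0$ is large. For a scale $n$, put
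\begin{align*}
M:=n^{D/4-4}=2^b,\qquad W:=n^{3D/4+1}.
\end{align*}
Consider a circuit in which $b$ coins give the binary digits of an integer $U\in\{0,\dots,M-1\}$. It has $MW=n^{D-3}$ \textit{read-outs} $e$, of which $W$ carry each label $j_e\in\{1,\dots,M\}$. Read-out $e$ computes $\one[j_e\le U]$ and passes it through two further copy gates.

To draw this circuit, arrange the read-outs in a $(D-1)$-dimensional array, each occupying a row of $b$ sites. Spread the digits along one axis after another by a moving copy that leaves a resting copy in each row. Then sweep a carry bit along each row to make the comparison. All sides of the drawing, including time, are $O(b\,n^{(D-3)/(D-1)})$.

The \textit{circuit of scale $n$} is obtained by refining this circuit $\ell:=\lceil2\log_2\ln n\rceil$ times. It fits strictly inside the middle third of a cube of side $3\lceil n^{1-1/D}\rceil$. We call this cube a \textit{room}, and the part outside the middle cube its \textit{moat}.

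\subsection{Construction of the Field}

The \textit{state} of a site consists of six bits. Bits 1 to 3 hold the gates drawn there. Bit 6 is always an independent fair bit, and a coin takes its fair bit from bit 6 of the preceding site in its column. Bits 4 and 5 are used only at the site that follows the first output bit of each read-out $e$. There, bit 4 is a noisy copy gate applied to that output bit. If $e$ is \textit{marked}, bit 5 is another such copy gate. Read-outs are marked independently, with probabilities $j_e/M$. All unused bits are independent and fair.

Thus each site has one of finitely many \textit{types} $\tau$, and a type specifies a law $Q_\tau\ge(\varepsilon/2)^5$ of the first five bits given the states of the parents. The \textit{idle} type uses none of these bits. We name the types by strings $\tau\in\{\pm1\}^q$, in such a way that every string names a type and every string with $\tau_q=-1$ names the idle type.

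Write the sites of $\Z^d$ as $(z,y,y')$, with $z\in\Z^D$ and $y,y'\in\Z^2$. A set with fixed $(y,y')$ is a \textit{slice}, and parents are taken within a slice. For each scale $n$ independently, place rooms in $\Z^D$ with period $2n+1$ in every direction and a uniformly random shift. Also choose independent uniform cosets $\Gamma_n,\Gamma_n'$ of $(2n+1)\Z^2$. Delete every room that meets a room, deleted or not, of a larger scale. The remaining rooms are disjoint. We call these choices the \textit{arrangement}. A remaining room of scale $n$ is to contain its circuit in the slices with $(y,y')\in\Gamma_n\times\Gamma_n'$. All other sites are to be idle.

This pattern is inhomogeneous, whereas (\ref{eq:model}) is translation invariant. We store the pattern in the phases of Ising planes. Storing a symbol in a plane is an idea of G\'acs and Reif~\cite{GR}, and the passage from noisy dynamics to Gibbs measures is from~\cite{GKLM}. We use the standard fact that the planar Ising model at large inverse temperature $\beta$ has translation-invariant plus and minus states with mean spins $\pm\bar\sigma$, where $\bar\sigma\to1$ as $\beta\to\infty$~\cite{Georgii}.

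\begin{theorem}\label{prop:field}
There are a finite alphabet, whose letters contain the six state bits, a local function $f_0$, and a Gibbs measure for $f_0$ for each arrangement, with the following properties.
\begin{enumerate}
\item[(a)] The average of these measures over arrangements is stationary.
\item[(b)] The states in each slice have exactly the law of the independent noisy circuits and idle sites prescribed for that slice.
\item[(c)] Fix a circuit of scale $n$ in one slice, and let $\xi\in\{0,1\}^b$ be the fair bits of its coins. With probability $1-o(1)$, uniformly in the arrangement, the field outside its room in that slice, together with all other slices, coincides with a configuration independent of $\xi$.
\end{enumerate}
\end{theorem}
\begin{proof}
Add $q$ spins $\sigma_1,\dots,\sigma_q$ to each site. For $j<q$, the spins $\sigma_j$ form an Ising model on each plane $(z,\cdot,y')$. The spins $\sigma_q$ form an Ising model on each plane $(z,y,\cdot)$. Given their phases, all these Ising models are independent.

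Let $z$ lie in a remaining room of scale $n$. If $y'\in\Gamma'_n$, the phases on $(z,\cdot,y')$ spell the first $q-1$ signs of a name, ending in $+1$, of the type at $z$ in the circuit. The marks are drawn independently for different $(z,y')$. In all other cases these phases spell the corresponding signs for the idle type. The phase on $(z,y,\cdot)$ is plus exactly when $z$ lies in a remaining room of scale $n$ and $y\in\Gamma_n$. The phases of the $q$ planes through a site therefore name its prescribed type.

The spins $\sigma$ at a site are only a noisy version of this name. We cancel the noise by drawing the first five bits of the state from
\begin{align}
\tilde Q_\sigma:=\sum_{\tau\in\{\pm1\}^q}Q_\tau\prod_{j=1}^q\frac{1+\tau_j\sigma_j/\bar\sigma}{2}.
\label{eq:deconv}
\end{align}
The coefficients sum to one, and $\tilde Q_\sigma\to Q_\sigma$ as $\beta\to\infty$. So $\tilde Q_\sigma$ is a strictly positive probability kernel for large $\beta$. Given phases $\tau$, its mean over the spins is exactly $Q_\tau$.

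Let $\zeta:=6^{-2D}$. For large $\beta$, the spins at an idle site equal their phases with probability at least $1-\zeta/2$, and $\tilde Q_\sigma$ then dominates $1-\zeta/2$ times the uniform law. Using independent auxiliary randomness at each site, we can thus make an idle site \textit{fresh} with probability at least $1-\zeta$, meaning that its state is drawn without looking at its parents. Distinct sites of a slice lie on distinct planes, so these events are independent within a slice. Sites that are not idle are never called fresh.

Almost surely there is no infinite path of non-fresh sites that moves from each site to one of its parents. Indeed, such a path spends at most one third of a room's side in the middle cube, and must then cross the moat. Infinitely many of its initial segments therefore have at least half of their sites outside all middle cubes, where sites are idle. The probability that such a segment of length $t$ starts at a given site is at most $(3^D\sqrt\zeta)^t=2^{-t}$. Hence each state is a well-defined function of the spins and auxiliary randomness at finitely many sites of its slice, namely itself and earlier ones. The construction commutes with translations, which proves (a).

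Let $f_0$ be the sum of the Ising interactions between a site and its forward neighbors, plus the logarithm of (\ref{eq:deconv}). Fix a finite block $c$. States at times before $c$ do not depend on the spins in $c$. Given these states and the spins outside $c$, the spins in $c$ therefore have their Ising conditional law. Each later time layer of states is drawn from a product of the kernels (\ref{eq:deconv}), and only finitely many factors involve $c$. By Bayes' formula, conditioning also on the states outside $c$ up to any time beyond $c$ gives (\ref{eq:model}) with $\theta=0$. Letting this time tend to infinity proves the Gibbs property.

Within a slice, the spin vectors at time $t$ are independent of each other and of the earlier states. Averaging (\ref{eq:deconv}) over them proves (b).

A change of $\xi$ can affect the outside of the room only along a path of non-fresh sites that crosses the moat. With $t:=\lceil n^{1-1/D}\rceil$, such a path exists with probability at most $(3t)^D(3^D\zeta)^{t}=o(1)$. If there is none, the outside configuration is the one obtained by setting $\xi=0$. This proves (c).
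\end{proof}

\subsection{Overfitting of the Likelihood}

\begin{theorem}\label{prop:lower}
Let $m\ge2$, let $\delta\in(0,1/2)$, and let $d\ge24$ be a multiple of four. There are a model (\ref{eq:model}) on $\Z^d$ with $K=m$ and $m^*=m-1$, a stationary ergodic Gibbs measure, and a sequence of cubes along which
\begin{align}
\Pr\Big(\sup_{\Theta_m}\mcal L_N-\sup_{\Theta_{m-1}}\mcal L_N\ge(1-2\delta)\Big(1-\frac{20}d\Big)\frac{m-1}4\ln N\Big)\to1 .
\label{eq:lower}
\end{align}
\end{theorem}
\begin{proof}
We first study one copy of the field of proposition \ref{prop:field}, with $n$ running through the scales.

\emph{The arrangement.} Rooms of scale $n$ have side $O(n^{1-1/D})$, and the scales grow rapidly. So with probability $1-o(1)$, the cube $[-n,n]^D$ contains one room of scale $n$ and meets no other room of scale $n$ or larger. Exactly one slice of $\Omega$ then contains a circuit of scale $n$. Fix such an arrangement. The estimates below are uniform over these arrangements.

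By proposition \ref{prop:field}(b), we may adjoin to the probability space failure indicators, fair bits and marks that generate the states of this circuit. Let $\mcal A$ be the event that all of its $\ell$-gadgets are good. By proposition \ref{prop:gadget}, $\Pr(\mcal A^{\mathrm c})\le n^C2^{-(\ln n)^2}$. On $\mcal A$, the encoded bits follow the unrefined circuit for some value $U$. Outside $\mcal A$, put $U:=0$.

\emph{The statistics.} Let $T_4$ and $T_5$ be the sums of bits 4 and 5 over $\Omega$. For $u\in\{0,\dots,M-1\}$, put
\begin{align*}
Z_u:=\lambda\Big(\frac{u+1/2}{M}\,T_4-T_5\Big),\qquad\lambda:=\frac{4M\ln M}{W}=4n^{-D/2-5}\ln M .
\end{align*}
Consider the two $\ell$-gadgets of the final copy gates of read-out $e$. Let $s_e$ be the bit encoded by the output of the first, or $0$ if there is none. Let $Y_e(s)$ be the pair of bits 4 and 5 that would result from feeding the constant word $(s,\dots,s)$ to the second. The random functions $Y_e$ are independent of each other and of all the $s_{e'}$. If both gadgets are good, the actual pair equals $Y_e(s_e)$, by proposition \ref{prop:gadget}(a) and (b). Moreover,
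\begin{align*}
\E Y_e(1)-\E Y_e(0)=\gamma_e\,(1,\ j_e/M),\qquad\gamma_e\ge1-6S\varepsilon\ge1/2 .
\end{align*}
Replace the actual pairs by the conditional means of $Y_e(s_e)$ given all the $s_{e'}$, and replace every other term of $Z_u$ by its mean. This gives
\begin{align}
Z_u=a_u-\Delta_u+R_u,\qquad
\Delta_u:=\frac\lambda M\sum_e\gamma_e\,\big|u+\tfrac12-j_e\big|\,\big|s_e-\one[j_e\le u]\big|,
\label{eq:split}
\end{align}
where $a_u$ is a constant and $R_u$ is the error of the replacement. Always $\Delta_u\ge0$. On $\mcal A$ we have $\Delta_U=0$. We also have $\Delta_u\ge\lambda W/(4M)=\ln M$ on $\mcal A$ for $u\ne U$, because all $W$ read-outs with label $\max(u,U)$ contribute.

We bound $R_u$ one slice at a time. Smaller rooms have $n^{o(1)}$ sites. Apart from the read-outs of scale $n$, the contribution of a slice to $R_u/\lambda$ is thus a sum of $O(n^D)$ independent centered terms of size $n^{o(1)}$. The variables $Y_e(s_e)$ give one more such sum, conditionally on the $s_{e'}$. The remaining error is at most twice the number of read-outs in which one of the two gadgets is bad. This number is a sum of independent indicators with total mean $o(1)$.

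By Hoeffding's inequality, each of these $O(n^4)$ sums has sub-Gaussian norm $n^{D/2+o(1)}$. By the triangle inequality, which needs no independence between slices, $R_u$ has sub-Gaussian norm at most $\lambda n^{D/2+4+o(1)}=n^{-1+o(1)}$. Hence $\E e^{nR_u^2}\le2$, and
\begin{align}
\E\big[e^{|R_u|}\one[|R_u|>1]\big]\le2e^{1-n}.
\label{eq:noise}
\end{align}

\emph{The boundary does not reveal $U$.} Let $\mcal U$ be the set of $u$ with $\Pr(U=u\mid x_{\bar\Omega})>M^{\delta-1}$. It is a function of $x_{\bar\Omega}$ with at most $M^{1-\delta}$ elements. By proposition \ref{prop:field}(c), with probability $1-o(1)$ it coincides with a set that obeys the same size bound and is independent of $\xi$. By proposition \ref{prop:gadget} and the law of large numbers, with probability $1-o(1)$ the digits of $U$ differ from $\xi$ in at most $4S\varepsilon b$ places. By the choice of $\varepsilon$, a Hamming ball of this radius has $o(M^\delta)$ points. Since $\xi$ is uniform on $M$ points, $\Pr(U\in\mcal U)=o(1)$.

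\emph{The gain from one copy.} From (\ref{eq:split}),
\begin{align*}
\E\big[e^{Z_u-a_u}\mid x_{\bar\Omega}\big]\le e\Big(\Pr(U=u\mid x_{\bar\Omega})+\frac1M+\Pr(\mcal A^{\mathrm c}\mid x_{\bar\Omega})\Big)+\E\big[e^{R_u}\one[R_u>1]\mid x_{\bar\Omega}\big].
\end{align*}
By (\ref{eq:noise}), Markov's inequality and a union bound, with probability $1-o(1)$ the last two conditional terms are at most $1/M$ for all $u$. With probability $1-o(1)$ it is also true that $\mcal A$ holds, that $U\notin\mcal U$, and that $|R_u|\le1$ for all $u$. At $u=U$, the right side is then at most $4eM^{\delta-1}$, while $Z_u-a_u\ge-1$. Consequently,
\begin{align}
\max_u\Big\{Z_u-\ln\E\big[e^{Z_u}\mid x_{\bar\Omega}\big]\Big\}\ge(1-\delta)\ln M-4
\label{eq:onecopy}
\end{align}
with probability $1-o(1)$. The conditional expectation here is determined by $f_0$ and does not depend on the arrangement. So (\ref{eq:onecopy}) also holds with probability $1-o(1)$ under the stationary average.

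\emph{The two models.} Take $m-1$ independent copies of the stationary field, and regard them as one field on the product alphabet. For $j<m$, let $f_j$ be bit 4 of copy $j$. Let $f_m$ be the sum of bits 5 of all copies. No nontrivial linear combination of these single-site functions is constant, so the parameters are identifiable. Take as $f_0$ the sum of the local functions of the copies, minus $f_{m-1}$. The true parameter is then the $(m-1)$th unit vector, and $m^*=m-1$.

The copies remain independent given $x_{\bar\Omega}$. Hence $\mcal G_{N,m-1}$ is a sum of $m-1$ one-parameter gains, and it is bounded in probability by the last statement of proposition \ref{prop:tail}. In the larger model we may take
\begin{align*}
h=\lambda\Big(\frac{u_1+1/2}M,\dots,\frac{u_{m-1}+1/2}M,\,-1\Big),
\end{align*}
where $u_j$ attains the maximum in (\ref{eq:onecopy}) for copy $j$. By (\ref{eq:ratio}), this gives $\mcal G_{N,m}\ge(m-1)\big((1-\delta)\ln M-4\big)$ with probability $1-o(1)$. Since $\ln M=\frac14(1-\frac{20}d)\ln N-O(1)$, we obtain (\ref{eq:lower}).

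Finally, pass to a subsequence along which the exceptional probabilities are summable. The event in (\ref{eq:lower}) then holds eventually almost surely, and hence also under almost every ergodic component. Almost all of these components are Gibbs measures for the same interaction~\cite[Chapter 14]{Georgii}, so one of them has all the required properties.
\end{proof}

Propositions \ref{prop:consistent} and \ref{prop:lower} together determine the minimal penalty. Suppose that $\pi(m)-\pi(m-1)<(m-1)/4$ for some $m\ge2$. For large $d$ and small $\delta$, proposition \ref{prop:lower} gives $\Pr(\hat m=m^*)\to0$ along a sequence of cubes. The critical increments $(m-1)/4$ sum to $\pi(m)=m(m-1)/8$. For BIC, the choice $m=4$, $d=64$ already gives a counterexample. Letting $m$ grow shows that, in the fixed dimension $d=24$, no penalty proportional to $m\ln N$ is consistent for all models.

\section{Conclusion}

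We studied model selection for Markov random fields along the sequence of CLs that averages over all blocks of a given size. For orders from $N/2$ up to $N-N^{1-o(1)}$, the sites left outside the blocks control overfitting, and the BIC penalty is consistent for every Gibbs measure. For the likelihood itself, BIC is not consistent in general. The penalty needed to cover all fields is quadratic in the number of parameters, with the sharp form $\frac18m(m-1)\ln N$.

The counterexample uses a high-dimensional lattice and candidate models that share a known interaction $f_0$. It does not decide whether BIC is consistent on the planar lattice. The best constant in a fixed dimension and the case of equality in the increments also remain open.

\begin{thebibliography}{99}\small
\bibitem{AB} D.~Aharonov and M.~Ben-Or. Fault-tolerant quantum computation with constant error rate. \emph{SIAM J. Comput.}, 38, 2008.
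\bibitem{Besag} J.~Besag. Statistical analysis of non-lattice data. \emph{The Statistician}, 24, 1975.
\bibitem{BI} E.~M. Bronshteyn and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Math. J.}, 16, 1975.
\bibitem{Cirelson} B.~S. Cirel'son. Reliable storage of information in a system of unreliable components with local interactions. In \emph{Lecture Notes in Mathematics} 653. Springer, 1978.
\bibitem{Comets} F.~Comets. On consistency of a class of estimators for exponential families of Markov random fields on the lattice. \emph{Ann. Statist.}, 20, 1992.
\bibitem{CS} I.~Csisz\'ar and P.~C. Shields. The consistency of the BIC Markov order estimator. \emph{Ann. Statist.}, 28, 2000.
\bibitem{CT} I.~Csisz\'ar and Z.~Talata. Consistent estimation of the basic neighborhood of Markov random fields. \emph{Ann. Statist.}, 34:123--145, 2006.
\bibitem{Dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10, 1974.
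\bibitem{GR} P.~G\'acs and J.~Reif. A simple three-dimensional real-time reliable cellular array. \emph{J. Comput. System Sci.}, 36, 1988.
\bibitem{Georgii} H.-O. Georgii. \emph{Gibbs Measures and Phase Transitions}. De Gruyter, 1988.
\bibitem{GKLM} S.~Goldstein, R.~Kuik, J.~L. Lebowitz and C.~Maes. From PCA's to equilibrium systems and back. \emph{Comm. Math. Phys.}, 125, 1989.
\bibitem{Haughton} D.~Haughton. On the choice of a model to fit data from an exponential family. \emph{Ann. Statist.}, 16, 1988.
\bibitem{HT} D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.}, 47, 1952.
\bibitem{JS} C.~Ji and L.~Seymour. A consistent model selection procedure for Markov random fields based on penalized pseudolikelihood. \emph{Ann. Appl. Probab.}, 6:423--443, 1996.
\bibitem{Lindsay} B.~G. Lindsay. Composite likelihood methods. \emph{Contemp. Math.}, 80, 1988.
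\bibitem{Montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Trans. Telecommunications}, 19, 2008.
\bibitem{Schwarz} G.~Schwarz. Estimating the dimension of a model. \emph{Ann. Statist.}, 6, 1978.
\bibitem{SJ} L.~Seymour and C.~Ji. Approximate Bayes model selection procedures for Gibbs--Markov random fields. \emph{J. Statist. Plann. Inference}, 51, 1996.
\bibitem{vH} R.~van Handel. On the minimal penalty for Markov order estimation. \emph{Probab. Theory Related Fields}, 150, 2011.
\bibitem{vN} J.~von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In \emph{Automata Studies}. Princeton University Press, 1956.
\bibitem{Yasuda} M.~Yasuda, S.~Kataoka, Y.~Waizumi and K.~Tanaka. Composite likelihood estimation for restricted Boltzmann machines. In \emph{Proc. ICPR}, 2012. Posted on arXiv in June 2014.
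\end{thebibliography}

\end{document}
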